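# Time–Dissipation Limits for Reading Matrix Exponentials from Autocorrelations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thermodynamic computer can produce $e^{-A}$, for a $d\times d$ matrix $A$, as the time-averaged autocorrelation of a signal with drift $-Ax$. With Gaussian noise, Frobenius error $\varepsilon$ takes an integration time $T$ of order $d^2/\varepsilon^2$. We determine how much can be gained by redesigning the noise. The drift, stationary covariance and readout are kept, and the device may be any stationary Markov process with finite fourth moment whose variables are even under time reversal. We assume that $A$ has bounded norm and uniformly positive definite symmetric part, that $d$ is large, and that $\varepsilon/\sqrt d$ is small. At equilibrium, Gaussian noise is optimal up to a factor $1-O(\ln d/d)$. Out of equilibrium, every device obeys $T+S=\Omega(d^2/\varepsilon^2)$, where $S$ is its entropy production. An idealized clocked device attains this bound down to $T=O(d^{3/2}\varepsilon^{-1}\ln(d/\varepsilon))$, and attains it within a logarithm down to $T=O(d\ln(d/\varepsilon))$. No amount of dissipation brings $T$ below order $d\ln(2+1/\varepsilon)$. The main tool is a thermodynamic uncertainty relation for correlation matrices at a nonzero lag.

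---

*Introduction.—* If a stationary signal $x(t)\in\mathbb R^d$ has unit covariance and relaxes on average as $dx=-Ax\,dt$, then its autocorrelation is the matrix exponential $e^{-At}$. Duffield, Aifer, Crooks, Ahle and Coles [1] made this into an algorithm, extending thermodynamic linear algebra [2]. They run the Ornstein–Uhlenbeck (OU) process $dx=-Ax\,dt+\mathcal N[0,(A+A^\intercal)dt]$ and report

$$
\overline C=\frac1T\int_0^T x(t+1)\,x(t)^\intercal\,dt. \tag{1}
$$

We measure time in units of the lag and set $\beta=k_B=1$. For bounded, well-conditioned $A$, the error $\mathcal E=\langle\|\overline C-e^{-A}\|_F^2\rangle^{1/2}$ reaches $\varepsilon$ at $T=O(d^2/\varepsilon^2)$. Reference [1] credits this performance to *thermodynamic parallelism*: noise lets one device treat $d$ initial value problems at once.

That explanation does not require Gaussian noise. It requires only that the next increment of noise have mean zero given the past. The noise could be impulsive, depend on the signal, or come from a hidden machine that tries to correct earlier sampling errors. If noise is a resource, how much better can the best noise be?

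We answer this question up to logarithmic factors, and up to constants over a polynomial range of times (Table I). At equilibrium there is asymptotically nothing to gain. Any speedup beyond a constant factor costs entropy of order $d^2/\varepsilon^2$. Within a logarithm, that same expenditure already buys a time nearly linear in $d$.

**Table I.** Least entropy production for error $\varepsilon$, under the assumptions of Result 3. Constant factors are omitted throughout.

| Integration time $T$ | Least entropy production $S$ |
|---|---|
| below $d\ln(2+1/\varepsilon)$ | no device exists |
| from $d\ln(d/\varepsilon)$ to $d^2/\varepsilon^2$ | between $d^2/\varepsilon^2$ and $(d^2/\varepsilon^2)\ln(d/\varepsilon)$ |
| from $d^{3/2}\varepsilon^{-1}\ln(d/\varepsilon)$ to $d^2/\varepsilon^2$ | $d^2/\varepsilon^2$ |
| above $d^2/\varepsilon^2$, for symmetric $A$ | $0$, by Ref. [1] |

The closest earlier work lies in the family of thermodynamic uncertainty relations [3,4]. Dechant, Garnier-Brun and Sasa [5] bounded the variance of a time average in terms of entropy production. Their bound has been extended to finite times [6] and to jump processes [7,8]. These results concern functions of the state at one time, whereas the integrand of Eq. (1) involves two. Adding a perfect record of the recent past to the state does not help, since it generally makes the entropy production infinite. Kinetic uncertainty relations [9] charge for the number of jumps, which can be arbitrarily large at zero dissipation. Bounds on correlation asymmetry [10,11] concern the mean correlation and vanish when it is symmetric.

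Within thermodynamic computing, Rolandi et al. [12] bound the cost of driving a device to the distribution that it then samples. Optimized initial conditions shorten that stage but do not help matrix exponentiation [13]. Our bounds concern the sampling stage.

*Thermodynamic devices.—* Let $X_t$ be a stationary Markov process on a standard Borel space, with stationary law $\pi$. We assume that its transition semigroup $P_t$ is strongly continuous on $L^2(\pi)$, and write $L$ for the generator. The signal is an observable $x(t)=x(X_t)$ with $\langle|x|^4\rangle<\infty$, and $C(t)=\langle x(t)x(0)^\intercal\rangle$.

The entropy production rate $\sigma$ is the relative entropy per unit time between the law of the path of $X$ and that of its time reversal. This is the usual definition for jump processes and overdamped circuits, whose variables are even under time reversal. We put $S=\sigma T$.

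We call $(X,x)$ a *device for $A$* if

$$
Lx=-Ax,\qquad \langle xx^\intercal\rangle=\mathbb I. \tag{2}
$$

The first condition says that $dx+Ax\,dt$ is the increment of a martingale. It gives $P_tx=e^{-At}x$, so $C(t)=e^{-At}$ and Eq. (1) is unbiased. There is no limit on the number of hidden states or on their rates.

*Equilibrium.—* Under detailed balance, the Gaussian device is asymptotically optimal, including its leading constant.

**Result 1.** *Let $A$ be symmetric positive definite with condition number $\kappa$, and let $T\ge1/\|A\|$. Let $\mathcal E_{\rm OU}$ be the error of the OU device. Every device for $A$ that satisfies detailed balance has*

$$
\mathcal E^2\ge\Big(1-\frac{4\kappa(1+\ln d)}{d}\Big)\mathcal E_{\rm OU}^2 .
$$

The proof applies the idea of reflection positivity [14] to the four-point function. All proofs are in the Supplemental Material.

*Uncertainty relation.—* Driven devices need a different argument. The one below does not assume Eq. (2), so it also covers nonlinear drifts and coupling to hidden nodes. We write $\|\cdot\|_*$ for the trace norm.

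**Result 2.** *For every $b\ge1$ and $0<\gamma\le1$ there is $c>0$ with the following property. Suppose that $x$ is in the domain of $L^2$, that $\langle|x|^2\rangle=d$, and that*

$$
\langle|Lx|^2\rangle,\ \langle|L^2x|^2\rangle\le b^2d,\qquad
\|C(1)-C'(1)\|_*\ge\gamma d,\qquad \|C(1)\|_F\le cd .
$$

*Then for all $T\ge1/c$,*

$$
\big\langle\|\overline C-C(1)\|_F^2\big\rangle\ge\frac{c\,d^2}{T+S}. \tag{3}
$$

The factor $d^2$ has a simple origin. If the device is briefly delayed in some state, the integral in Eq. (1) responds, on average, by a matrix $R$ that depends on that state. The mean of $R$ is $C(1)-C'(1)$, which has trace norm of order $d$. Each individual $R$ is close to a matrix of bounded rank, so its Frobenius norm is also of order $d$ on average. Timing fluctuations are amplified by this factor, and suppressing them costs entropy.

The difficulty is that a device can remember its recent signal and use feedback to cancel errors. We control this with a determinant inequality for the conditional covariance of the past given the present.

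*Complexity.—* Fix constants $0<\alpha\le1\le a$, and consider real matrices, not necessarily symmetric, with

$$
A+A^\intercal\succeq2\alpha\mathbb I,\qquad\|A\|\le a. \tag{4}
$$

As in Ref. [1], any matrix of bounded norm can be brought to this form by adding a multiple of $\mathbb I$.

**Result 3.** *There are $c_1,c_2>0$, depending only on $\alpha$ and $a$, such that the following hold for all $d\ge c_2$, all $A$ satisfying Eq. (4), and all $0<\varepsilon\le c_1\sqrt d$.*

*(a) Every device for $A$ with $\mathcal E\le\varepsilon$ has $T+S\ge c_1d^2/\varepsilon^2$.*

*(b) Every device for $A$ with $\mathcal E\le\varepsilon$ has $T\ge c_1d\ln(2+1/\varepsilon)$, even if $S=\infty$.*

*(c) For every $T\ge c_2d^{3/2}\varepsilon^{-1}\ln(d/\varepsilon)$, some device for $A$ has $\mathcal E\le\varepsilon$ and $S\le c_2(T+d^2/\varepsilon^2)$.*

*(d) For every $T\ge c_2d\ln(d/\varepsilon)$, some device for $A$ has $\mathcal E\le\varepsilon$ and $S\le c_2\big(T+d^2\varepsilon^{-2}\ln(d/\varepsilon)\big)$.*

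The lower bounds hold for each matrix separately, even if the designer already knows $e^{-A}$. For $\varepsilon\le1/d$, parts (b) and (d) fix the shortest possible time at $\Theta(d\ln(1/\varepsilon))$.

For asymmetric matrices the OU device itself dissipates. If $\|A-A^\intercal\|_F^2$ is of order $d$, as for the shifted Haar matrices simulated in Ref. [1], it needs $S=\Omega(d^3/\varepsilon^2)$. At fixed $\varepsilon$, part (d) then improves both its time and its dissipation by a factor of order $d/\ln d$.

*Device construction.—* The device for parts (c) and (d) is driven by a biased random walk, in the spirit of Brownian computers and clocks [15,16]. At intervals of about $\Lambda=\Theta(\ln(d/\varepsilon))$, the walk kicks the signal. The kicks cycle through $d$ fixed vectors, and each carries a fresh random sign so that the noise has mean zero.

Between kicks, a forward step of the walk advances a discretization of $dx=-Ax\,dt$, and a backward step undoes one. The fluctuations thus run along the trajectory, unlike the isotropic noise assumed for the analog benchmark of Ref. [1]. Equal steps give part (d). Taking finer steps while the signal is large removes the logarithm from $S$ and gives part (c).

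*Discussion.—* The fast device solves its $d$ initial value problems one after another. Within this model, therefore, the benefit of thermodynamic parallelism is that it reaches the optimal order of $T+S$ with $S=0$ when $A$ is symmetric. It does not minimize the time.

The lower bounds concern the readout of Eq. (1). They do not cover other processing of the trajectory, external clocks whose dissipation is not counted, or variables that are odd under time reversal. The clocked device shows that the bounds are tight within the model, but it is an idealized process on an infinite state space. We count neither the cost of programming it, which includes computing its kick vectors, nor the cost of the correlator. The constants in Results 2 and 3 are not optimized. Whether the logarithm in the dissipation of part (d) is necessary remains open.

---

# Supplemental Material

## I. Overview

The four sections below contain the proofs.

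- Optimality at Equilibrium: Result 1.
- Uncertainty Relation for Lagged Correlations: Result 2.
- Lower Bounds on the Integration Time: Result 3(a,b).
- Convergence of the Clocked Device: Result 3(c,d).

We write $F(t)=x(t+1)x(t)^\intercal$. A dot denotes the Euclidean or Frobenius inner product.

## II. Optimality at Equilibrium

By stationarity,

$$
\mathcal E^2=\frac2T\int_0^T\Big(1-\frac sT\Big)k(s)\,ds,\qquad
k(s)=\big\langle[x(s+1)\cdot x(1)]\,[x(s)\cdot x(0)]\big\rangle-\|e^{-A}\|_F^2. \tag{S1}
$$

Under detailed balance, $P_t=P_{t/2}^*P_{t/2}$, and $\langle x(t\pm s)\mid X_t\rangle=e^{-As}x(t)$ for $s\ge0$. We use the Markov property to average out the earliest and the latest of the four times.

For $0\le s\le1$, put $\psi=x^\intercal e^{-As}x$. The four-point function in Eq. (S1) equals

$$
\langle\psi\,P_{1-s}\psi\rangle\ge\langle\psi\rangle^2=(\operatorname{tr}e^{-As})^2\ge\operatorname{tr}e^{-2A}.
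$$

For $s\ge1$ it equals $\langle[x(s)^\intercal e^{-A}x(1)]^2\rangle$, which is at least $(\operatorname{tr}e^{-As})^2$ by Jensen's inequality. With $\varphi=e^{-A/2}xx^\intercal e^{-A/2}$, the same quantity is

$$
\langle\varphi\cdot P_{s-1}\varphi\rangle\ge\|\langle\varphi\rangle\|_F^2=\operatorname{tr}e^{-2A}.
$$

Hence $k(s)\ge\max\{0,(\operatorname{tr}e^{-As})^2-d\}$ for all $s\ge0$.

For the OU device, Isserlis's theorem gives

$$
k_{\rm OU}(s)=(\operatorname{tr}e^{-As})^2+\operatorname{tr}e^{-2A\max(s,1)}.
$$

Let $\alpha_{\min}$ be the smallest eigenvalue of $A$. Then $k_{\rm OU}(s)-k(s)\le\min\{2d,\,2d^2e^{-2\alpha_{\min}s}\}$. The integral of this bound over $s\ge0$ is $d(1+\ln d)/\alpha_{\min}$. For $T\ge1/\|A\|$ we also have

$$
\int_0^T\Big(1-\frac sT\Big)k_{\rm OU}(s)\,ds\ge d^2\int_0^\infty\Big(1-\frac sT\Big)e^{-2\|A\|s}ds\ge\frac{d^2}{4\|A\|}.
$$

Dividing proves Result 1. ∎

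We also record the cost of the OU device for general $A$ satisfying Eq. (4). Isserlis's theorem gives $k_{\rm OU}(s)=(\operatorname{tr}e^{-As})^2+O(de^{-2\alpha s})$, so $\mathcal E_{\rm OU}^2=\Theta(d^2/T)$ for $T\ge1$ and large $d$. The diffusion matrix is $A_+=(A+A^\intercal)/2$, and the irreversible drift is $-A_-x$ with $A_-=A-A_+$. Thus $\sigma=\operatorname{tr}(A_-^\intercal A_+^{-1}A_-)\ge\|A_-\|_F^2/a$, which gives the comparison following Result 3.

## III. Uncertainty Relation for Lagged Correlations

Rescale $x$ so that $\langle|x|^2\rangle=1$. This replaces $d$ by $1$ in the hypotheses and conclusion of Result 2. We may assume $\sigma<\infty$ and $T\ge2$. Put

$$
v=T\,\big\langle\|\overline C-C(1)\|_F^2\big\rangle .
$$

We must show that $v(1+\sigma)\ge c$. The strategy of pairing the fluctuations with a bounded test function comes from Refs. [5,6]. The lag produces an extra term, which is controlled in subsection C.

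### A. Reduction to jump processes

Let $N(t)$ be an independent Poisson process of rate $1/h$. Then $X_{hN(t)}$ is a stationary jump process with generator

$$
L_h=\frac{P_h-1}{h}=\frac1h\int_0^hP_sL\,ds.
$$

The bounds on $Lx$ and $L^2x$ therefore hold for $L_hx$ and $L_h^2x$. Its entropy production rate is $1/h$ times the relative entropy between the laws of $(X_0,X_h)$ and $(X_h,X_0)$. By data processing this is at most $\sigma$.

The signal is continuous in mean square. It is also continuous in fourth mean, since stationarity makes $|x(t)|^4$ uniformly integrable. As $h\to0$ we have $hN(t)\to t$ in probability and $L_hx\to Lx$ in mean square. So $v$, $C(1)$ and $C'(1)$ all converge to their original values.

It thus suffices to treat jump processes with bounded rates, at the price of halving $\gamma$ and $c$.

Let $k(z,dz')$ be the jump kernel and $q(dz,dz')=\pi(dz)k(z,dz')$ the flux. Its two marginals are equal. For a function $\varphi$ of the state, write

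$$
\Delta\varphi=\varphi(z')-\varphi(z),\qquad \mathcal D(\varphi)=\int\|\Delta\varphi\|^2dq=-2\langle\varphi\cdot L\varphi\rangle.
$$

Define the predicted and retrodicted signals by $y_s=P_sx$ and $r_u(z)=\langle x(-u)\mid X_0=z\rangle=P_u^*x(z)$. The hypotheses give

$$
\mathcal D(y_s)\le2b,\quad \mathcal D(Ly_s)\le2b^2,\quad \int_0^1\mathcal D(r_u)\,du\le1,\quad \langle|x(t)-x(0)|^2\rangle\le2b|t|. \tag{S2}
$$

The third bound uses $\frac{d}{du}\langle|r_u|^2\rangle=-\mathcal D(r_u)$.

### B. Decomposition of the variance

Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit atom at $1$, and let $\mathcal H=L^2(\nu)$. We regard a function $Y:[0,1]\to\mathbb R^d$ as a matrix with rows $Y(u)^\intercal$. Thus

$$
Y^\intercal Z=\int Y(u)Z(u)^\intercal d\nu,\qquad \|Y\|^2=\int|Y(u)|^2d\nu,\qquad \|Y^\intercal Z\|_F\le\|Y^\intercal Z\|_*\le\|Y\|\|Z\|.
$$

The recent history of the signal is $W_t(u)=\int_{t-u}^tx(s)\,ds$. Its conditional mean and covariance are

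$$
w(z)=\langle W_0\mid X_0=z\rangle,\qquad V(z)=\langle(W_0-w)(W_0-w)^\intercal\mid X_0=z\rangle.
$$

Here $V(z)$ is a positive trace-class operator on $\mathcal H$, and $\langle\operatorname{tr}V\rangle\le2$.

For a jump $z\to z'$, put $B(u)=\Delta(Ly_{1-u})$ for $u<1$ and $B(1)=\Delta x$. Integration by parts and Eq. (S2) give

$$
B^\intercal W_t=\int_0^1\Delta y_{1-u}\,x(t-u)^\intercal du,\qquad\int\|B\|^2dq\le4b^2. \tag{S3}
$$

Let $f=y_1x^\intercal-C(1)$ and $G_t=\int_0^{T-t}P_sf\,ds$. For $0\le t\le T$, the conditional mean of $T(\overline C-C(1))$ given the path up to time $t$ is the square-integrable martingale

$$
\int_0^{\max(t-1,0)}F(s)\,ds+\int_0^{\min(t,1)}y_{1-u}(X_t)\,x(t-u)^\intercal du+G_t(X_t)-tC(1).
$$

It starts at $G_0(X_0)$, and at times $t\ge1$ its jumps are $B^\intercal W_t+\Delta G_t$. Its mean square at time $T$ is at most $Tv$, and equals that of the initial value plus the expected sum of squared jumps. Conditioning on the state before each jump yields

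$$
Tv\ge\langle\|G_0\|_F^2\rangle+\int_1^Tdt\int\Big[\|B^\intercal w(z)+\Delta G_t\|_F^2+\operatorname{tr}\big(B^\intercal V(z)B\big)\Big]dq .
$$

Let $\overline G$ be the average of $G_t$ over $1\le t\le T$, and put $\Phi(z,z')=B^\intercal w(z)+\Delta\overline G$. By convexity,

$$
\int\|\Phi\|_F^2\,dq\le2v,\qquad\int\operatorname{tr}\big(B^\intercal V(z)B\big)\,dq\le2v. \tag{S4}
$$

Since $L\overline G=G_1/(T-1)-f$, Eq. (S3) gives

$$
R(z)=C(1)+\frac{G_1(z)}{T-1}-\int\Phi(z,z')\,k(z,dz'),\qquad
R:=y_1x^\intercal-\int_0^1(Ly_{1-u})\,r_u^\intercal\,du. \tag{S5}
$$

Finally, $\langle\|f\|_F\rangle\le2$ and $G_0-G_1=\int_{T-1}^TP_sf\,ds$. Therefore $\langle\|G_1\|_F\rangle\le\sqrt{Tv}+2$.

### C. The role of memory

The history $W_t$ does not jump. We show that its estimate $w(X_t)$ also jumps very little in the directions where it is accurate. For $0<\lambda\le1$, let $\Theta(z)=\lambda(\lambda+V(z))^{-1}$. We claim that

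$$
\int\Delta w\cdot\Theta(z')\Delta w\;dq\le9\sqrt b\,\lambda^{1/4}. \tag{S6}
$$

The quantity $(W_t-w(X_t))\cdot\Theta(X_t)(W_t-w(X_t))$ has constant mean, so its mean drift and mean jumps cancel. Put $\zeta=\Theta(X_0)(W_0-w(X_0))$ and $\dot W(u)=x(0)-x(-u)$. The cancellation reads

$$
0=2\langle\zeta\cdot\dot W\rangle+\int\Big[\Delta w\cdot\Theta(z')\Delta w+\operatorname{tr}\Theta(z')V(z)-\operatorname{tr}\Theta(z)V(z)\Big]dq .
$$

The marginals of $q$ agree, so the last term can be replaced by $\operatorname{tr}\Theta(z')V(z')$. The function $\Psi(V)=\ln\det(1+V/\lambda)$ is concave, which gives

$$
\operatorname{tr}\Theta(z')\big[V(z)-V(z')\big]\ge\lambda\big[\Psi(V(z))-\Psi(V(z'))\big].
$$

The right side is integrable, because $0\le\Psi(V)\le\operatorname{tr}V/\lambda$, and its $q$-integral is zero. Hence the left side of Eq. (S6) is at most $2|\langle\zeta\cdot\dot W\rangle|$.

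Let $\Pi$ project $\mathcal H$ onto the functions that are constant on each of $K$ equal subintervals of $[0,1)$, with any value at the atom. Its rank is $K+1$. The conditional covariance of $\zeta$ is $\Theta V\Theta$, which is bounded above by both $\lambda/4$ and $V$. Together with Eq. (S2), this gives

$$
\langle\|\Pi\zeta\|^2\rangle\le\frac{(K+1)\lambda}4,\quad\langle\|\zeta\|^2\rangle\le2,\quad\langle\|\dot W\|^2\rangle\le8,\quad\langle\|(1-\Pi)\dot W\|^2\rangle\le\frac{2b}K.
$$

It follows that $2|\langle\zeta\cdot\dot W\rangle|\le\sqrt{8(K+1)\lambda}+4\sqrt{b/K}$. Taking $K=\lceil\lambda^{-1/2}\rceil$ proves Eq. (S6).

Now let $\bar q(dz,dz')=q(dz',dz)$, and let $\mu=\min(q,\bar q)$ be the reversible part of the flux. We have

$$
\|B^\intercal\Delta w\|_F^2\le\Big[\|B\|^2+\lambda^{-1}\operatorname{tr}\big(B^\intercal V(z')B\big)\Big]\,\big[\Delta w\cdot\Theta(z')\Delta w\big].
$$

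The measure $\mu$ is symmetric, and $B$ only changes sign when a jump is reversed. So $V(z')$ may be replaced by $V(z)$ in the $\mu$-integral of the first bracket. The Cauchy–Schwarz inequality and Eqs. (S3), (S4) and (S6) then give

$$
\Big(\int\|B^\intercal\Delta w\|_F\,d\mu\Big)^2\le\Big(4b^2+\frac{2v}\lambda\Big)\,9\sqrt b\,\lambda^{1/4}. \tag{S7}
$$

### D. The test function

Write $R=Y^\intercal Z$, where $(Y(u),Z(u))=(-Ly_{1-u},\,r_u)$ for $u<1$ and $(Y(1),Z(1))=(y_1,x)$. Its mean is $\langle R\rangle=C(1)-C'(1)$.

Freeze $Y(u)$ at the left endpoint of each of $K$ equal subintervals of $[0,1)$. This produces a matrix $R'$ of rank at most $K+1$. The bound on $L^2x$ gives $\langle\|R-R'\|_*\rangle\le b/K$. The largest $K+1$ singular values of $R$ sum to at most $\sqrt{K+1}\,\|R\|_F$, and the others sum to at most $\|R-R'\|_*$. Hence

$$
\gamma\le\langle\|R\|_*\rangle\le\sqrt{K+1}\,\langle\|R\|_F\rangle+b/K.
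$$

With $K=\lceil2b/\gamma\rceil$ we obtain $\langle\|R\|_F\rangle^2\ge\gamma^3/(16b)$.

Define

$$
g=\frac{Y^\intercal Z}{1+\rho^2},\qquad\rho^2=\|Y\|^2+\|Z\|^2.
$$

As a function of $(Y,Z)$, its derivative has norm at most $\rho/(1+\rho^2)+\rho^3/(1+\rho^2)^2\le1$. So $\mathcal D(g)\le\mathcal D(Y)+\mathcal D(Z)$. Also $\langle1+\rho^2\rangle\le5b^2$. Equation (S2) and the Cauchy–Schwarz inequality give

$$
\|g\|_F\le\tfrac12,\qquad\mathcal D(g)\le7b^2,\qquad\langle g\cdot R\rangle\ge\frac{\langle\|R\|_F\rangle^2}{\langle1+\rho^2\rangle}\ge\frac{\gamma^3}{80b^3}. \tag{S8}
$$

### E. Completion of the proof

We pair Eq. (S5) with $g$ and split $q$ into $q-\mu$ and $\mu$.

For the irreversible part, the inequality $\ln t\ge1-1/t$ gives

$$
\sigma=\int_{q>\bar q}\ln\frac{dq}{d\bar q}\;d(q-\bar q)\ge\int\Big(\frac{d(q-\mu)}{dq}\Big)^2dq.
$$

With Eq. (S4), this implies $\big|\int g(z)\cdot\Phi\;d(q-\mu)\big|\le\frac12\sqrt{2v\sigma}$.

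For the reversible part, note that $\Phi(z,z')+\Phi(z',z)=-B^\intercal\Delta w$. Symmetrizing gives

$$
2\int g(z)\cdot\Phi\,d\mu=-\int\Delta g\cdot\Phi\,d\mu-\int g(z')\cdot B^\intercal\Delta w\,d\mu.
$$

Combining these facts with Eqs. (S4), (S5), (S7) and (S8), we obtain

$$
\frac{\gamma^3}{40b^3}\le\|C(1)\|_F+\frac{\sqrt{Tv}+2}{T-1}+\sqrt{2v\sigma}+b\sqrt{14v}+\frac32\,b^{1/4}\lambda^{1/8}\sqrt{4b^2+\frac{2v}\lambda}.
$$

Suppose that $\|C(1)\|_F\le c$, $T\ge1/c$ and $v(1+\sigma)<c$, and take $\lambda=c$. The right side is then at most $c^{1/8}$ times a constant depending only on $b$. This is a contradiction when $c=c(b,\gamma)$ is small enough, which proves Result 2. ∎

## IV. Lower Bounds on the Integration Time

From here on, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\alpha$ and $a$. By Eq. (4), the singular values of $e^{-At}$ lie between $e^{-at}$ and $e^{-\alpha t}$. Consider a device for $A$ with $\mathcal E\le\varepsilon$, and put $\hat x=x/\sqrt d$. Then $\langle|\hat x(t)-\hat x(0)|^2\rangle\le2a|t|$.

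### A. A rank bound

Put $\theta=e^{-a}/6$ and $\delta=\theta^2/(2a)$, and take $c_1\le\theta$. We claim that for every $r\ge0$,

$$
\big\langle|\hat x|^2\,\mathbf 1_{|\hat x|\le r}\big\rangle\le\theta^2\quad\Longrightarrow\quad\lceil T/\delta\rceil\,\Pr(|\hat x|>r)\ge d/2. \tag{S9}
$$

Divide $[0,T]$ into $\lceil T/\delta\rceil$ equal intervals. In Eq. (1), replace the factor $x(t)$ by the value of $x\mathbf 1_{|\hat x|>r}$ at the left endpoint of its interval, and call the result $\widetilde C$. Its expected rank is at most $\lceil T/\delta\rceil\Pr(|\hat x|>r)$. The Cauchy–Schwarz inequality gives $\langle\|\overline C-\widetilde C\|_*\rangle\le2\theta d$. Therefore

$$
e^{-a}\big(d-\langle\operatorname{rank}\widetilde C\rangle\big)\le\langle\|e^{-A}-\widetilde C\|_*\rangle\le\sqrt d\,\varepsilon+2\theta d\le e^{-a}d/2,
$$

which proves Eq. (S9). Taking $r=0$ shows that $T\gtrsim d$ for large $d$.

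We can now prove Result 3(a). The singular values of $C(1)-C'(1)=(\mathbb I+A)e^{-A}$ are at least $e^{-a}$, and $\|C(1)\|_F\le\sqrt d$. Since $T\gtrsim d$, Result 2 applies for large $d$ with $b=a^2$ and $\gamma=e^{-a}$. ∎

### B. The logarithm

For Result 3(b) we may assume that $\varepsilon$ is below a small constant and that $2\le T\le d\varepsilon^{-1/2}$. We will show that an accurate device can inject noise only while its signal is very small. It must then spend most of its time waiting for the signal to decay.

Shift the window in Eq. (1) by $s\in(0,1]$. Both windows have error at most $\varepsilon$, so $\int_T^{T+s}F-\int_0^sF$ has root-mean-square Frobenius norm at most $2T\varepsilon$. The second integral is known at time $T$. Hence $\int_T^{T+s}F$ is within $2T\varepsilon$, in root mean square, of its conditional mean given the path up to time $T$.

For $T\le t\le T+s$ we also have $\langle\|F(t)-F(T)\|_F\rangle\le2d\sqrt{2as}$. The conditional mean of $F(T)$ is $e^{-A}x(T)x(T)^\intercal$. Put $\xi_k=\hat x(k+1)-e^{-A}\hat x(k)$ and choose $s=\varepsilon^{1/3}$. Stationarity then gives

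$$
\big\langle|\xi_k|\,|\hat x(k)|\big\rangle\le\frac{2T\varepsilon}{ds}+4\sqrt{2as}\lesssim\varepsilon^{1/6}.
$$

Let $K=\lfloor\ln(1/\varepsilon)/(48a)\rfloor$. Let $\Omega$ be the event that $|\xi_k||\hat x(k)|\le\varepsilon^{1/12}$ for all integers $0\le k<K$. By Markov's inequality it fails with probability $O(K\varepsilon^{1/12})$. Put $\omega=\theta e^{-aK}/4$. For small $\varepsilon$ we have $K\varepsilon^{1/12}\le\omega^2$.

On $\Omega$, let $k_0$ be the first index below $K$ with $\theta/2\le|\hat x(k_0)|\le r$, if there is one. We claim that

$$
\big|\hat x(k)-e^{-A(k-k_0)}\hat x(k_0)\big|\le\omega\qquad(k_0\le k<K).
$$

Indeed, if this holds up to $k$, then $|\hat x(i)|\ge\omega$ for $k_0\le i\le k$. So $|\xi_i|\le\varepsilon^{1/12}/\omega\le\omega/K$ for these $i$, and the claim follows for $k+1$.

Thus $|\hat x(k)|^2\le2r^2e^{-2\alpha(k-k_0)}+2\omega^2$ for $k_0\le k<K$. Before $k_0$, or at all indices if $k_0$ does not exist, $|\hat x(k)|\le r$ implies $|\hat x(k)|<\theta/2$. Averaging over $0\le k<K$ and taking expectations gives

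$$
\big\langle|\hat x|^2\mathbf 1_{|\hat x|\le r}\big\rangle\le\theta^2/4+O\big(r^2/K+r^2K\varepsilon^{1/12}\big).
$$

This is at most $\theta^2$ when $r^2$ is a small constant times $K$. Since $\Pr(|\hat x|>r)\le r^{-2}$, Eq. (S9) yields $T\gtrsim dK$. This proves Result 3(b). ∎

## V. Convergence of the Clocked Device

### A. Definition

Choose step sizes $h_1,\dots,h_\ell$ and extend them periodically to all integers. Put $t_0=0$, $t_n-t_{n-1}=h_n$ and $\Lambda=t_\ell$. We assume that there are $\eta,h>0$ with

$$
\eta\le h_m\le\min\{h,\ \eta e^{\alpha t_m/4}\}\quad(m\ge1),\qquad h\le\min\{h_*,\Lambda\eta\},\qquad\Lambda\ge1, \tag{S10}
$$

where $h_*$ is a small constant depending only on $\alpha$ and $a$.

The state consists of a clock $n$ modulo $d\ell$ and an infinite stack of signs. The clock moves to $n+1$ at rate $2/h_n$ and to $n-1$ at rate $1/h_n$. A step $j\ell\to j\ell+1$ pushes a fresh uniform sign $s_j$ onto the stack, and the reverse step removes it.

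The law with $\Pr(n)=h_n/(d\Lambda)$ and independent uniform signs is stationary. Each clock edge carries flux $2/(d\Lambda)$ forward and $1/(d\Lambda)$ backward. The ratio $2$ also holds on the full state space, because pushing a uniform sign preserves the law of the stack. Therefore

$$
\sigma=(\ell/\Lambda)\ln2. \tag{S11}
$$

Define matrices by $H_0=0$, $H_1=\mathbb I$ and

$$
2H_{m+1}=(3\mathbb I-h_mA)H_m-H_{m-1}\qquad(m\ge1). \tag{S12}
$$

The signal is

$$
x=\sum_{j:\,j\ell<n}s_jH_{n-j\ell}\,p_j,\qquad p_j=\sqrt{d\Lambda}\;Q^{1/2}e_{j\bmod d},
$$

where $e_0,\dots,e_{d-1}$ is the standard basis and $Q$ is chosen below. A fresh sign has mean zero, so Eq. (S12) is exactly the condition $Lx=-Ax$.

### B. Stability and calibration

Put $D_m=H_m-H_{m-1}$ and $U_m=H_m+D_m$. Equation (S12) becomes

$$
U_{m+1}=U_m-h_mAH_m,\qquad2D_{m+1}=D_m-h_mAH_m.
$$

For small $h_*$ we have $\|\mathbb I-h_mA\|\le1-3\alpha h_m/4$. Substituting $H_m=U_m-D_m$ shows that $\|U_m\|+\frac{\alpha}{2a}\|D_m\|$ is multiplied by at most $1-\alpha h_m/2$ at step $m$. Also $D_{m+1}=2^{-m}\mathbb I-\sum_{i=1}^m2^{i-m-1}h_iAH_i$. With Eq. (S10), these facts give

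$$
\|H_m\|\lesssim e^{-\alpha t_m/2},\qquad\|D_m\|\lesssim2^{-m}+\eta e^{-\alpha t_m/4}. \tag{S13}
$$

The stationary covariance is $\mathcal K(Q)=\sum_{m\ge1}h_mH_mQH_m^\intercal$. Sum $U_mQU_m^\intercal-U_{m+1}QU_{m+1}^\intercal$ over $m\ge1$, using $U_1=2\mathbb I$ and Eq. (S13). In operator norm this gives

$$
A\mathcal K(Q)+\mathcal K(Q)A^\intercal=4Q+O(h\|Q\|).
$$

For small $h_*$, the left side is thus an invertible linear function of the symmetric matrix $Q$. Choose $Q$ so that it equals $A+A^\intercal$. Then $Q=(A+A^\intercal)/4+O(h)$ is positive definite and bounded. Uniqueness for the Lyapunov equation gives $\mathcal K(Q)=\mathbb I$, so we have a device for $A$.

Let $\varphi_n=\langle xx^\intercal\mid n\rangle$. If $n\equiv m\pmod\ell$ with $1\le m\le\ell$, then Eq. (S13) gives, for every choice of signs,

$$
|x|^2\lesssim d\Lambda e^{-\alpha t_m},\qquad\|xx^\intercal-\varphi_n\|_F\lesssim d\Lambda e^{-\alpha\Lambda/2}. \tag{S14}
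$$

The second bound holds because the difference contains only products of distinct pulses.

### C. The error

Write $T(\overline C-e^{-A})=e^{-A}(I_1+I_2)+I_3$, where

$$
I_1=\int_0^T(xx^\intercal-\varphi_n)\,dt,\quad I_2=\int_0^T(\varphi_n-\mathbb I)\,dt,\quad I_3=\int_0^T\big[x(t+1)-e^{-A}x(t)\big]x(t)^\intercal dt.
$$

Equation (S14) gives $\|I_1\|_F\lesssim Td\Lambda e^{-\alpha\Lambda/2}$.

*The clock term.* Define

$$
J_n=\sum_{i\ge0}2^{-i-1}h_{n-i}(\varphi_{n-i}-\mathbb I).
$$

These matrices sum to zero over a period $d\ell$, so $J_n=\chi_{n+1}-\chi_n$ for a periodic $\chi$. Since $2J_n-J_{n-1}=h_n(\varphi_n-\mathbb I)$, we have $L\chi=\varphi-\mathbb I$. Hence $I_2$ is $\chi_{n(T)}-\chi_{n(0)}$ minus a martingale. The mean square of the martingale is

$$
\frac{3T}{d\Lambda}\sum_{n=1}^{d\ell}\|J_n\|_F^2\le3T\big\langle h_n\|\varphi_n-\mathbb I\|_F^2\big\rangle\lesssim Td^2\Lambda\eta. \tag{S15}
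$$

The last step uses $h_n\|\varphi_n\|_F\lesssim d\Lambda\eta$, from Eqs. (S10) and (S14), together with $\langle\|\varphi_n\|_F\rangle\le d$ and $h\le\Lambda\eta$.

The boundary term $\chi_{n(T)}-\chi_{n(0)}$ is a convex combination of sums $\sum h_i(\varphi_i-\mathbb I)$ over at most one period. Each such sum is a difference of two matrices lying between $0$ and $d\Lambda\mathbb I$. The boundary term therefore has Frobenius norm at most $d^{3/2}\Lambda$.

A better bound holds in the *commensurate case*, where every step equals $h$ and $T$ is a multiple of $d\Lambda$. The clock's displacement is then independent of the uniform variable $n(0)$. Its mean $T/h$ is a multiple of $d\ell$, and its variance is $3T/h$. For each integer $i$ we have $\langle\|\chi_{n+i}-\chi_n\|_F^2\rangle\le i^2\langle\|J_n\|_F^2\rangle$. So in this case the mean square of the boundary term also obeys the bound (S15).

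*The noise term.* Let $\Gamma(z)=\int|\Delta x|^2k(z,dz')$. The bracket in $I_3$ is the integral of $e^{-A(t+1-s)}$ against the martingale noise over $t\le s\le t+1$. Exchanging the integrals and using the martingale isometry gives

$$
\langle\|I_3\|_F^2\rangle\le T\int_0^1\big\langle\Gamma(X_0)\,|x(-u)|^2\big\rangle\,du.
$$

If $n\equiv m\pmod\ell$ with $0\le m<\ell$, Eq. (S13) shows that $\Gamma\lesssim d\Lambda(\eta+4^{-m}/h_m)$. This residue has probability $h_m/\Lambda$. Therefore

$$
\frac{\langle\|I_3\|_F^2\rangle}T\lesssim d^2\Lambda\eta+d\sum_{m=0}^{\ell-1}4^{-m}\int_0^1\big\langle|x(-u)|^2\bigm|n(0)\equiv m\big\rangle\,du. \tag{S16}
$$

Lift the clock to the integers and relabel it so that $n(0)=m$. In reversed time it steps left at rate $2/h_n$ and right at rate $1/h_n$. We consider three regions.

- At sites $n>0$ we use $|x|^2\lesssim d\Lambda$. The expected total time at site $i$ is $h_i\min\{1,2^{m-i}\}$, and $h_i\le\eta(3/2)^i$ for $i\ge1$. So the expected time in this region is $O(\eta2^m)$.
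- At sites with $-\Lambda/2\le t_n\le0$, Eq. (S14) gives $|x|^2\lesssim d\Lambda e^{-\alpha\Lambda/2}$.
- At sites with $t_n<-\Lambda/2$ we again use $|x|^2\lesssim d\Lambda$. The reversed generator applied to $e^{-t_n}$ is at most $4e^{-t_n}$. So for each $u\le1$ this region has probability at most $e^{4-\Lambda/2}$.

The integral in Eq. (S16) is thus $O\big(d\Lambda(\eta2^m+e^{-\alpha\Lambda/2})\big)$. Collecting the three terms, we find for $T\ge1$ that

$$
\mathcal E^2\lesssim\frac{d^2\Lambda\eta}{T}+d^2e^{-\alpha\Lambda/4}+\frac{d^3\Lambda^2}{T^2}, \tag{S17}
$$

and the last term is absent in the commensurate case.

### D. Choice of steps

Let $\Lambda_0$ be a large constant times $\ln(d/\varepsilon)$. Then the middle term of Eq. (S17) contributes at most $\varepsilon^2/3$ whenever $\Lambda\ge\Lambda_0$. Let $c_0$ be a small constant.

For Result 3(c), take

$$
h=\min\{h_*,\,c_0\varepsilon^2T/d^2\},\qquad\eta=h/\Lambda_0,\qquad h_m=\min\{h,\,\eta e^{\alpha t_{m-1}/4}\},
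$$

stopping at the first $\ell$ with $t_\ell\ge\Lambda_0$. Then $\Lambda\le2\Lambda_0$ and Eq. (S10) holds. The first term of Eq. (S17) contributes at most $\varepsilon^2/3$. So does the last, because $T\ge c_2d^{3/2}\varepsilon^{-1}\ln(d/\varepsilon)$. Moreover,

$$
\ell\le\sum_{m=1}^\ell h_m\Big(\frac1h+\frac{e^{-\alpha t_{m-1}/4}}\eta\Big)\lesssim\frac\Lambda h+\frac1\eta\lesssim\frac\Lambda h.
$$

Equation (S11) now gives $S\lesssim T/h\lesssim T+d^2/\varepsilon^2$.

For Result 3(d) we have $T\ge d\Lambda_0$, so we can choose $\Lambda\in[\Lambda_0,2\Lambda_0]$ with $T/(d\Lambda)$ an integer. Take equal steps $h=\eta=\Lambda/\ell$, where $\ell$ is the least integer for which

$$
h\le\min\{h_*,\,c_0\varepsilon^2T/(d^2\Lambda)\}.
$$

This is the commensurate case, so Eq. (S17) gives $\mathcal E\le\varepsilon$. Equation (S11) gives $S\lesssim T+d^2\Lambda/\varepsilon^2$, which completes the proof of Result 3. ∎
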